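# Proper Bayes Minimax Estimation of Location Parameters in Five or More Dimensions under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strawderman's theorem that the mean of a $p$-variate normal distribution has a proper Bayes minimax estimator when $p\ge5$ is extended to general location parameter families, under any positive definite quadratic loss. For one observation on a spherically symmetric unimodal density with finite variance, $p\ge5$, an explicit proper prior is given whose Bayes estimator has smaller risk than $X$ at every parameter point. For $n$ observations on an arbitrary known density, $p\ge 5$, a proper Bayes, admissible, minimax estimator dominating Pitman's estimator is shown to exist whenever the error of Pitman's estimator has a finite fourth moment. This covers every density with four moments, and every density with finite variance when $n\ge3$. No symmetry is assumed, and the prior is the solution of a convex extremal problem. Finite variance alone does not suffice when $n=1$. For each $p\ge3$ there is a smooth, centrally symmetric density with finite variance for which no proper Bayes estimator is minimax under the sum of squared errors.

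## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a known density on $\mathbb R^p$ shifted by an unknown vector $\theta$, and let the loss be

$$L(\delta,\theta)=(\delta-\theta)'D(\delta-\theta),\qquad D\ \text{positive definite}.\tag{1.1}$$

The best invariant estimator, Pitman's, is minimax [16]. For $p\ge3$ it is inadmissible under mild conditions [15, 7], and one would like to know what can take its place. The most complete answer is a minimax estimator which is also the unique Bayes estimator for a probability prior. Such an estimator is safe at every $\theta$ and cannot be improved.

In 1971 Strawderman [20] found such estimators for the normal distribution when $p\ge5$. He then showed that no spherically symmetric proper prior works for $p=3$ or $4$ [21]. Stein's superharmonicity condition [19] led to further proper priors [12], and the normal theory is still being extended [3].

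Explicit minimax estimators for nonnormal distributions were given by Strawderman [22] and Berger [1]. In 1978 Brandwein and Strawderman [5] treated the whole class of spherically symmetric unimodal (s.s.u.) distributions, under loss (1.1) with a trace condition on $D$. They posed the problem for general location parameter families. They also pointed out that with several observations sufficiency no longer reduces the problem to one. Their estimators are of James–Stein type and are not claimed to be admissible.

Bayes minimax estimators were later found for certain normal scale mixtures by Maruyama [17] and by Fourdrinier, Kortbi and Strawderman [10]. Maruyama and Takemura [18] and Fourdrinier and Strawderman [11] proved minimaxity under improper priors for subclasses of the spherically symmetric distributions; see the survey [6]. Without symmetry, Fathi, Goldstein, Reinert and Saumard [9] bound the risk of the James–Stein estimator in high dimension. To my knowledge, proper priors with a unique minimax Bayes estimator have been known only for the normal distribution and some of its scale mixtures.

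We prove three results.

(i) If $p\ge5$ and $n=1$, every s.s.u. density with finite variance admits an explicit proper Bayes minimax estimator, for every $D$ (Theorem 2.2.1).

(ii) If $p\ge5$, every location family in which the error of Pitman's estimator has four moments admits a proper Bayes minimax estimator, for every $D$ (Theorem 3.1.1). The density may be skewed, multimodal, discontinuous or unbounded. For $n\ge3$ it need only have finite variance.

(iii) If $n=1$, $D=I$ and $p\ge 3$, there is a density with finite variance admitting no proper Bayes minimax estimator (Theorem 4.1). Thus the shape assumption in (i) cannot simply be dropped.

Expansions of the risk for slowly varying shrinkage go back to Brown [7, 8] and Berger [2], and we use them. They are not enough here, because a proper prior concentrates its mass in a bounded region. Rare large errors copy that concentration to distant places, where it can dominate the posterior. In (i) the copies are cancelled by Wiener's method of dividing Fourier transforms. In (ii) we let the extremal problem of Hodges and Lehmann [14] repair them; compare Bickel [4] for the normal case. The main task is then to show that the repair has finite mass. This is done by a weighted energy estimate of the kind used by Caccioppoli and De Giorgi for elliptic equations.

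Section 2 treats one observation on a s.s.u. distribution. Section 3 treats arbitrary families and several observations. Section 4 gives the counterexample, and Section 5 contains remarks. Section 6 is an appendix of auxiliary estimates.

## 2. Proper Bayes minimax estimators for one observation on a spherically symmetric unimodal distribution

### 2.1. The difference in risks and a family of weights

Throughout, the data are a pair $(X,Y)$ with $X=\theta+Z$. The law of $(Z,Y)$ does not depend on $\theta$, and $Y$ has law $Q$. Given $Y=y$, the error $Z$ has a Lebesgue density $f(z\mid y)$ with mean zero and covariance $\Sigma_y$. We assume $E|Z|^2<\infty$ and put $\Sigma=E\Sigma_Y$.

A sample is put in this form by taking $Y=(X_2-X_1,\dots,X_n-X_1)$ and $X=T-E_0(T\mid Y)$, where $T$ is any equivariant estimator with finite risk. Then $X$ is Pitman's estimator. For $n=1$ there is no $Y$. Multiplying the data and the parameter by $D^{1/2}$, we may and do take $D=I$.

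For an estimator $X-g(X,Y)$ the difference in risks is

$$G_g(\theta)=R(X,\theta)-R(X-g,\theta)=E_\theta[2Z'g-|g|^2].\tag{2.1.1}$$

For a finite measure $\lambda$, write $|\lambda|$ for its mass, $E_\lambda=\int E_\theta\,\lambda(d\theta)$, and

$$m_\lambda(x,y)=\int f(x-\theta\mid y)\,\lambda(d\theta),\qquad V_\lambda(x,y)=\int(x-\theta)f(x-\theta\mid y)\,\lambda(d\theta).$$

The Bayes estimator is $X-g_\lambda$, where $g_\lambda=V_\lambda/m_\lambda=E_\lambda(Z\mid X,Y)$. Suppose $\lambda$ is bounded below by an everywhere positive density. Then $m_\lambda>0$, so the Bayes estimator is unique almost everywhere and hence admissible. If also $G_{g_\lambda}\ge0$, it is minimax.

Both of our priors start from the same weight. Let $A$ be positive definite, and let $\zeta>0$ be a random variable with $E\zeta^k<\infty$. These, and $k$, are specified later. For $b\ge1$ define

$$\|x\|^2=x'A^{-1}x,\qquad \langle x\rangle=(b^2+\|x\|^2)^{1/2},\qquad u(s)=E\Big[\zeta^k\,\frac{\sqrt{s\zeta}}{s+\zeta}\Big],$$

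$$w(x)=\langle x\rangle^{-p}u(\langle x\rangle),\qquad \gamma=-\nabla\log w,\qquad U(b)=\int_b^\infty u(s)\,\frac{ds}s.\tag{2.1.2}$$

Since $\sqrt{s\zeta}/(s+\zeta)=\frac12\operatorname{sech}(\frac12\log(s/\zeta))$,

$$u(s)\ge\tfrac12E\big[\zeta^k\min(s/\zeta,\zeta/s)^{1/2}\big],\qquad |su'(s)|\le\tfrac12u(s).\tag{2.1.3}$$

Also $u(b)\to0$ and $U(b)\to0$ as $b\to\infty$.

In Sections 2, 3 and 6, the symbols $\lesssim$ and $\asymp$ conceal constants depending only on $p$ and the law of $(Z,Y)$. The term $o(1)$ tends to zero as $b\to\infty$, uniformly in the other variables.

**Lemma 2.1.1.** *Let $p\ge5$. Then $\int w\asymp U(b)$ and $|\nabla^jw|\lesssim w/\langle x\rangle^j$ for $j\le3$. Moreover,*

$$2\operatorname{tr}(A\nabla\gamma)-\gamma'A\gamma\ \ge\ \langle x\rangle^{-2}.\tag{2.1.4}$$

**Proof.** The first assertion follows from polar coordinates and (2.1.3). The second holds because the derivatives of $\operatorname{sech}$ are bounded by multiples of $\operatorname{sech}$.

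Put $s=\langle x\rangle$ and $a=p-su'/u$. Then $|a-p|\le\frac12$, and $|sa'|\le\frac12$ because $|\operatorname{sech}''|\le\operatorname{sech}$. Since $\gamma=aA^{-1}x/s^2$, the left side of (2.1.4) equals

$$s^{-2}\big[2pa+(2sa'-4a-a^2)\|x\|^2/s^2\big].$$

The bracket is at least $a(2p-4-a)-1\ge\frac92\cdot\frac12-1>1$. □

### 2.2. An explicit prior

Let $X$ be one observation on a s.s.u. density with finite variance. After the reduction to $D=I$, the error density is $f(z)=f_0(z'\Sigma^{-1}z)$ with $f_0$ nonincreasing. As in [1], put

$$F(z)=\tfrac12\int_{z'\Sigma^{-1}z}^\infty f_0(v)\,dv .$$

Then $F$ is a probability density and $zf(z)=-\Sigma\nabla F(z)$.

In (2.1.2) take $A=\Sigma^2$, $\zeta=\|Z\|$ and $k=2$. Let $r=\|z\|$. By unimodality, $f(z)$ is at most the average of $f$ over the elliptical shell between $z/2$ and $z$. Also $F(z)\lesssim E[\zeta^{2-p};\zeta\ge cr]$ for some $c>0$. Hence (2.1.3) gives

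$$f(z)\lesssim r^{-p-2}u(r),\qquad|\nabla F(z)|\lesssim r^{-p-1}u(r),\qquad F(z)\lesssim r^{-p}u(r).\tag{2.2.1}$$

This is the only use made of unimodality.

Let $\kappa$ be a real Schwartz function of integral one whose Fourier transform is supported in a sufficiently small neighborhood of the origin, as specified in Lemma 6.1.1. Define $\pi$ by its Fourier transform,

$$\hat\pi=\hat\kappa\,\hat w/\hat F.\tag{2.2.2}$$

**Theorem 2.2.1.** *Let $X$ be one observation on a s.s.u. density about $\theta$ with finite variance. Let $p\ge5$ and let the loss be (1.1). For all large $b$, the function $\pi$ in (2.2.2) is positive and integrable. Its Bayes estimator,*

$$\delta(X)=X+\Sigma\,\frac{\nabla(\kappa*w)(X)}{(f*\pi)(X)}$$

*in the coordinates above, has smaller risk than $X$ at every $\theta$. It is therefore minimax and admissible.*

**Proof.** By Lemma 6.1.1, $\pi=\Omega*w$ with $F*\Omega=\kappa$. Write $s=\langle x\rangle$ and $m=f*\pi$. Lemma 6.1.2, applied to $\Omega$, $f*\Omega$ and $\kappa$, gives

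$$\pi=w+o(w),\qquad m=w+o(w),\qquad\nabla m=\nabla w+o(w/s),$$

$$\nabla^j(\kappa*w)=\nabla^jw+o(w/s^j)\quad(j=1,2).$$

Thus $\pi$ is positive and integrable. Moreover $V_\pi=-\Sigma\nabla(F*\pi)=-\Sigma\nabla(\kappa*w)$, which is the stated formula. It follows that $g=g_\pi$ satisfies

$$g=\Sigma\gamma+o(s^{-1}),\qquad\nabla g=\Sigma\nabla\gamma+o(s^{-2}).$$

Integration by parts in (2.1.1) gives

$$G_g(\theta)=2\int F(z)\operatorname{div}(\Sigma g)(\theta+z)\,dz-\int f(z)\,|g(\theta+z)|^2\,dz .$$

Here $\operatorname{div}(\Sigma g)=\operatorname{tr}(A\nabla\gamma)+o(s^{-2})$ and $|g|^2=\gamma'A\gamma+o(s^{-2})$.

Now let $s=\langle\theta\rangle$, and let $\varphi$ be either $f$ or $F$. For $\|z\|\le s/2$, the functions $\operatorname{tr}(A\nabla\gamma)$ and $\gamma'A\gamma$ change by $O(\|z\|/s^3)$ between $\theta$ and $\theta+z$. The $\varphi$-integral of this change is $o(s^{-2})$. For the remaining $z$, split according to whether $\langle\theta+z\rangle$ exceeds $s$, and use (2.2.1):

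$$\int_{\|z\|>s/2}\frac{\varphi(z)\,dz}{\langle\theta+z\rangle^{2}}\lesssim s^{-2}\int_{\|z\|>s/2}\varphi+s^{-p}u(s)\,s^{p-2}=o(s^{-2}).$$

By (2.1.4), $G_g(\theta)\ge(1-o(1))\langle\theta\rangle^{-2}>0$. □

## 3. Proper Bayes minimax estimators for an arbitrary location parameter family

### 3.1. The theorem and the case of multiple observations

We return to the general model of Section 2.1.

**Theorem 3.1.1.** *Let $p\ge5$ and $E|Z|^4<\infty$, and let the loss be (1.1). There is a proper prior whose Bayes estimator is unique almost everywhere, is minimax and admissible, and dominates $X$.*

**Corollary 3.1.2.** *Let $p\ge5$. Let $X_1,\dots,X_n$ be a sample from a location family whose density has a finite absolute moment of order $a>0$, where $a\lceil n/2\rceil\ge4$. Under loss (1.1) there is a proper Bayes, admissible, minimax estimator which dominates Pitman's estimator.*

**Proof of the corollary.** Put $j=\lceil n/2\rceil$, and let $T$ be the coordinatewise median of $X_1,\dots,X_{2j-1}$. In each coordinate, at least $j$ of these observations are no smaller in absolute value than the median. So $|\text{median}|^{aj}$ is at most the sum, over all sets of $j$ observations, of the products of their absolute $a$th powers. By independence $E_0|T|^4<\infty$. Hence $Z=T-E_0(T\mid Y)$ has four moments. □

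For example, the corollary applies to every log-concave density for all $n$. It applies to every density with finite variance for $n\ge3$, and to the multivariate Cauchy density for $n\ge9$.

For the rest of this section, take in (2.1.2)

$$A=E\Sigma_Y^2,\qquad\sigma^2=E(\|Z\|^2\mid Y),\qquad\zeta=\|Z\|+\sigma,\qquad k=4,$$

and put $\pi_0(d\theta)=w(\theta)\,d\theta$. The Bayes estimator for $\pi_0$ is not claimed to be minimax. We shall add mass to $\pi_0$ where it is needed.

### 3.2. An extremal problem

The Bayes risk saved by using the Bayes estimator in place of $X$ is

$$J(\lambda)=\int\frac{|V_\lambda|^2}{m_\lambda}\,dx\,Q(dy)=\sup_g\int G_g\,d\lambda\ \le\ |\lambda|\,E|Z|^2 .$$

By truncation of $g_\lambda$, the supremum may be restricted to bounded $g$ vanishing for large $|x|$. For such $g$, the function $G_g$ vanishes at infinity. It is also continuous, because translation is continuous in $L^1$. Hence $J$ is vaguely lower semicontinuous on sets of measures of bounded mass.

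**Lemma 3.2.1.** *For $\varepsilon>0$, the functional $J(\pi_0+\mu)+\varepsilon|\mu|$ attains its minimum over finite measures $\mu\ge0$. If $\mu$ is a minimizer for some $\varepsilon\ge0$, and $g=g_{\pi_0+\mu}$, then*

$$G_g\ge-\varepsilon\ \text{ everywhere},\qquad G_g=-\varepsilon\quad\mu\text{-almost everywhere}.\tag{3.2.1}$$

**Proof.** For $\varepsilon>0$ a minimizing sequence has bounded mass, and any vague limit is a minimizer.

The function $(V,m)\mapsto|V|^2/m$ is convex. By monotone convergence of difference quotients, the right derivative of $J(\pi_0+\mu+t\lambda)$ at $t=0$ is $\int G_g\,d\lambda$. Taking $\lambda$ to be a point mass gives the inequality.

For $\lambda=\mu$ both signs of $t$ are permitted, and the same formula gives the two-sided derivative. Thus $\int(G_g+\varepsilon)\,d\mu=0$, which gives the equality. □

Everything now depends on bounding $|\mu|$ independently of $\varepsilon$.

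### 3.3. A bound for the added mass

**Proposition 3.3.1.** *For all large $b$ and all $\varepsilon>0$, every minimizer in Lemma 3.2.1 satisfies $|\mu|\le o(1)\,U(b)$, where $o(1)$ does not depend on $\varepsilon$.*

**Proof.** Put $\pi=\pi_0+\mu$ and $g=g_\pi$. We compare $g$ with

$$g_0=\Sigma_Y\gamma(X)\,1\{\sigma\le b\},\qquad\text{for which}\quad|g_0|\lesssim\min(\sigma,\sigma^2/\langle X\rangle).$$

By Lemma 6.2.1, $G_{g_0}\ge\frac12\langle\theta\rangle^{-2}$. Write $h=g-g_0$ and $e=g_{\pi_0}-g_0$.

For $R\ge b$ define

$$\psi(x)=\min(\langle x\rangle,R)^3,\qquad\omega(x)=\psi(x)/\langle x\rangle^2,\qquad B=Ru(R),$$

$$I=I(R)=\int\omega\,d\mu,\qquad N=E_\pi[\psi(X)|h|^2],\qquad\Gamma=E_{\pi_0}[\psi(X)|e|^2].$$

These quantities are finite. By (2.1.3), $\int\omega\,d\pi_0\lesssim B$. We shall show that $I=o(1)B$ for every $R$.

Let $\mathcal J=\{\langle\theta\rangle<10\zeta\}$ be the event of a large error. On $\mathcal J$ we have $\zeta>b/10$ and $\psi(\theta)+\psi(X)\lesssim\min(\zeta,R)^3$. Off $\mathcal J$ we have $0.9\le\langle X\rangle/\langle\theta\rangle\le1.1$. Put

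$$\Lambda_\lambda=E_\lambda[\zeta^2\min(\zeta,R)^3;\mathcal J],\qquad\Lambda=\Lambda_\pi .$$

*Step 1: large errors.* For any finite $\lambda$,

$$\lambda\{\langle\theta\rangle<10\zeta\}\le\lambda\{\langle\theta\rangle\le R\}+100\,\zeta^2R^{-3}\int\omega\,d\lambda .$$

Also $\zeta^2\min(\zeta,R)^3\le R\zeta^4\min(\zeta/R,R/\zeta)^{1/2}$. Therefore, by (2.1.3),

$$\Lambda_\lambda\lesssim\lambda\{\langle\theta\rangle\le R\}\,B+E[\zeta^4;\zeta>b/10]\int\omega\,d\lambda.\tag{3.3.1}$$

In particular $\Lambda_{\pi_0}=o(1)B$.

Multiply (6.2.2) by $\psi(x)$ and integrate. Since $\zeta>\langle X\rangle/5$ implies $\mathcal J$, we obtain

$$\Gamma\lesssim o(1)\int\omega\,d\pi_0+\Lambda_{\pi_0}=o(1)B.\tag{3.3.2}$$

*Step 2: an energy inequality.* We have

$$G_{g_0}-G_g=E_\theta[|h|^2-2h'(Z-g_0)],$$

and $G_g\le0$ $\mu$-almost everywhere by (3.2.1). Hence

$$\tfrac12I\le E_\mu\big[\psi(\theta)\{|h|^2-2h'(Z-g_0)\}\big].$$

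Since $E_\pi(Z-g_0\mid X,Y)=h$, we also have $N=E_\pi[\psi(X)h'(Z-g_0)]$. Add twice this identity, and use $E_{\pi_0}(Z-g_0\mid X,Y)=e$. This gives

$$\tfrac12I+2N\le E_\mu[\psi(\theta)|h|^2]+2E_\mu[\{\psi(X)-\psi(\theta)\}h'(Z-g_0)]+2\sqrt{N\Gamma}.\tag{3.3.3}$$

When $R=b$, the weight $\psi$ is constant. Then (3.3.3) and (3.3.2) give

$$I(b)\le2\Gamma=o(1)\,bu(b).\tag{3.3.4}$$

*Step 3: the inductive hypothesis.* Let $\alpha\in(0,1)$ be a constant to be chosen. Suppose that

$$I(r)\le\alpha\,ru(r)\qquad\text{for }b\le r\le R.\tag{3.3.5}$$

Taking $r=\min(R,\max(b,s/2))$, we get

$$\mu\{s/2\le\langle\theta\rangle\le2s\}\lesssim\alpha\,u(s)\qquad\text{for }b\le s\le3R.\tag{3.3.6}$$

Summing over dyadic $s$ gives $\mu\{\langle\theta\rangle\le R\}\lesssim\alpha U(b)$. So by (3.3.1),

$$\Lambda=o(1)(B+I).\tag{3.3.7}$$

We estimate the two $E_\mu$ terms in (3.3.3) by cases. Fix $M\ge1$ and $\eta\in(0,1)$, and take $b\ge10M$. Let

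$$\mathcal K=\{\zeta\le M,\ f(Z\mid Y)\le M\}.$$

Let $\mathcal B(x,r)$ be the open $\|\cdot\|$-ball of radius $r$ about $x$. Define the set where $\mu$ is crowded, and its weight, by

$$\mathcal C=\{\theta:\langle\theta\rangle\le2R,\ \mu(\mathcal B(\theta,2M))>\eta\,w(\theta)\},\qquad I_{\mathcal C}=\int_{\mathcal C}\omega\,d\mu .$$

CASE 1. *The event $\mathcal J$.* Here the integrands are at most a constant times $\min(\zeta,R)^3(\zeta^2+|g|^2)$.

Let $\tilde\theta$ be a second, conditionally independent draw from the posterior under $\pi$, with corresponding value $\tilde\zeta$. By Jensen's inequality we may replace $|g|^2$ by a multiple of $\tilde\zeta^2$. The event $\tilde\zeta\le2\zeta$ then contributes $O(\Lambda)$.

If $\tilde\zeta>2\zeta$, then $\langle\tilde\theta\rangle\le\langle X\rangle+\tilde\zeta<7\tilde\zeta$. So $\mathcal J$ occurs for $\tilde\theta$ as well, and $\min(\zeta,R)\le\min(\tilde\zeta,R)$. This event also contributes $O(\Lambda)$.

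Off $\mathcal J$ we have $\psi(\theta)\le1.4\,\psi(X)$, so the first term in (3.3.3) contributes at most $1.4N$. The integrand of the second term vanishes unless $\langle\theta\rangle\le2R$. It is otherwise at most a constant times

$$\psi(X)^{1/2}|h|\cdot\omega(\theta)^{1/2}\zeta^2 .$$

The remaining cases concern this product, on $\mathcal J^c\cap\{\langle\theta\rangle\le2R\}$. Each uses the Cauchy–Schwarz inequality.

CASE 2. *$\mathcal K$ fails.* The contribution is at most $(NI\,E[\zeta^4;\mathcal K^c])^{1/2}$.

CASE 3. *$\mathcal K$ holds and $\theta\in\mathcal C$.* The contribution is at most $M^2(NI_{\mathcal C})^{1/2}$.

CASE 4. *$\mathcal K$ holds and $\theta\notin\mathcal C$.* Consider the density of $(X,Y)$ under $E_\mu$ restricted to this event. It vanishes unless $\sigma\le M$ and $x$ lies within $M$ of some $\theta\notin\mathcal C$ with $\langle\theta\rangle\le2R$. In that case it is at most

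$$M\mu(\mathcal B(\theta,2M))\le M\eta\,w(\theta)\lesssim M\eta\,w(x).$$

When $\sigma\le M$, Chebyshev's inequality gives $m_{\pi_0}(x,y)\gtrsim w(x)$. The restricted expectation of $\psi(X)|h|^2$ is therefore $O(M\eta N)$. The contribution is $O((M^5\eta NI)^{1/2})$.

Insert these bounds in (3.3.3), and absorb the factors $N^{1/2}$ by the inequality of arithmetic and geometric means. With $C_1$ independent of $M$, $\eta$ and $\alpha$, we obtain

$$I+N\le C_1\big\{(E[\zeta^4;\mathcal K^c]+M^5\eta)\,I+M^4I_{\mathcal C}+\Gamma+\Lambda\big\}.\tag{3.3.8}$$

*Step 4: closing the induction.* Choose $M$, and then $\eta$, so that the coefficient of $I$ on the right of (3.3.8) is at most $\frac14$. Put $\tau=1/(4C_1M^4)$. Lemma 6.3.1 supplies an $\alpha$ for which (3.3.5) implies

$$I_{\mathcal C}\le\tau(I+N)+o(1)B .$$

Together with (3.3.2), (3.3.7) and (3.3.8), this shows that (3.3.5) implies $I(R)=o(1)Ru(R)$.

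The ratio $I(R)/(Ru(R))$ is continuous in $R$. For large $b$ it starts below $\alpha$, by (3.3.4). It cannot reach $\alpha$ for a first time, since (3.3.5) would hold there and the ratio would be $o(1)$. Thus the ratio is $o(1)$ for all $R\ge b$. Summing (3.3.6), with $o(1)$ in place of $\alpha$, proves the proposition. □

### 3.4. Proof of Theorem 3.1.1

Fix a large $b$. By Proposition 3.3.1, minimizers $\mu_\varepsilon$ have bounded mass. They therefore converge vaguely to a finite measure $\mu$ along some sequence $\varepsilon\to0$. For every finite $\lambda\ge0$,

$$J(\pi_0+\mu)\le\liminf J(\pi_0+\mu_\varepsilon)\le\liminf\{J(\pi_0+\lambda)+\varepsilon|\lambda|\}=J(\pi_0+\lambda).$$

So $\mu$ is a minimizer for $\varepsilon=0$. By Lemma 3.2.1, the Bayes estimator for $\pi=\pi_0+\mu$ has $G_{g_\pi}\ge0$ everywhere.

The domination is strict, because

$$\int G_{g_\pi}\,d\pi=J(\pi)\ge\int G_{g_0}\,d\pi>0 .$$

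Finally, $\pi$ is finite and $\pi\ge\pi_0$. After normalization it is a proper prior whose Bayes estimator is unique and admissible. □

## 4. A location parameter family with finite variance and no proper Bayes minimax estimator

**Theorem 4.1.** *For each $p\ge3$ there is a bounded smooth density $f$, with $f(-z)=f(z)$ and finite variance, having the following property. For one observation on $f(x-\theta)$ and loss $|\delta-\theta|^2$, no Bayes estimator for a proper prior is minimax.*

**Proof.** Let $\varphi$ be a smooth even density which is supported in the unit ball and positive in its interior. Put $f=\sum_{j\ge0}f_j$, where $f_0=\varphi$ and, for $j\ge1$,

$$f_j=d\sum_{v\in\mathcal S\cup(-\mathcal S)}\varphi(\cdot-v),\qquad\mathcal S=\ell\mathbb Z^p\cap\big([L,2L]\times[-L,L]^{p-1}\big),\qquad d=2^{-j}\ell^pL^{-p-2}.$$

Here $\ell=\ell_j$ and $L=L_j$. We have $|\mathcal S|\asymp(L/\ell)^p$ and $\int|z|^2f_j\lesssim2^{-j}$. Normalizing $f$ changes neither Bayes estimators nor the sign of $G$, so we leave it unnormalized.

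Write $f_<=\sum_{i<j}f_i$ and $f_>=\sum_{i>j}f_i$. Choose $\rho\ge j$ so that $f_<$ is supported in the ball of radius $\rho$. In this section balls are Euclidean, and $\lesssim$ conceals constants depending only on $p$ and $\varphi$. Constants $C_j$ depend only on $f_<$ and $\rho$, and constants $C_{j\ell}$ depend also on $\ell$.

The parameters are chosen recursively. First choose $\ell\ge4\rho$ so that $\ell^{p/2}\ge j2^jC_j$, for the constant $C_j$ in (4.4) below. Then choose $L$ large compared with $2^j$, $\ell^p$ and the constants $C_{j\ell}$. We also make $L_j$ increase so fast that, for each $j$,

$$\sup(1+|z|)f_>+\int(1+|z|)f_>\le L^{-p-2}.\tag{4.1}$$

Suppose that $X-g$ is minimax and is Bayes for a probability measure $\pi$. Then $G_g\ge0$. Also $V=gm$ almost everywhere, where $m=f*\pi$ and $V=(zf)*\pi$. We derive incompatible upper and lower bounds for $V$ near the points of $\mathcal S$.

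*Step 1: $g$ is small on average.* From $G_g\ge0$ we get $E_\theta|g|^2\le4E|Z|^2$. So the integrals of $|g|^2$ over unit cubes are $\lesssim1$.

Integrate $G_g\ge0$ against $\lambda(\theta)=\exp\{-(1+|\theta|^2/L^2)^{1/2}\}$. We have $f*\lambda\gtrsim\lambda$. The function $f_<+f_j$ is even and supported within $O(L)$ of the origin, so

$$|(z(f_<+f_j))*\lambda|\lesssim\lambda/L .$$

By (4.1), the contribution of $f_>$ to the linear term is $O(1)$. The Cauchy–Schwarz inequality now gives

$$\int\lambda|g|^2\lesssim L^{p-2}.\tag{4.2}$$

*Step 2: $m$ is small near most points of $\mathcal S$.* The Hessian of $\hat f_<$ at the origin is negative definite. Hence $\nabla\hat f_<$ has no other zero in some ball about the origin. Choose a Schwartz function $\kappa\ge0$ with $\hat\kappa$ supported in that ball and with $\kappa\ge1$ on the ball of radius $3\rho$.

Fix a Schwartz function $\chi$ with $\hat\chi=1$ near zero, and put $\chi_\ell=\ell^{-p}\chi(\cdot/\ell)$. Dividing Fourier transforms, we find Schwartz functions $K_1,\dots,K_p$ with

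$$\kappa=\kappa*\chi_\ell+\sum_iK_i*(z_if_<).$$

Write $K=(K_1,\dots,K_p)$. Since $|V-(zf_<)*\pi|\lesssim\ell^pL^{-p-1}$ everywhere,

$$\kappa*\pi\le|\kappa*\chi_\ell*\pi|+|K|*(|g|m)+C_{j\ell}L^{-p-1}.\tag{4.3}$$

Averages over $v\in\mathcal S$ satisfy

$$\operatorname{ave}|\kappa*\chi_\ell*\pi|\le C_jL^{-p},\qquad\operatorname{ave}\,(|K|*|g|^2)\le C_{j\ell}L^{-2},\qquad\operatorname{ave}\,(|K|*m^2)^{1/2}\le C_{j\ell}L^{-p}.$$

The first holds because $\sum_v|\chi_\ell(v-x)|\lesssim\ell^{-p}$. The second follows from Step 1 and the rapid decay of $K$. The third follows from that decay and the bound $\sum_q\sup_qm\lesssim1$, where $q$ runs over the unit lattice cubes.

By (4.3) and the Markov and Cauchy–Schwarz inequalities, $(\kappa*\pi)(v)\le C_jL^{-p}$ for at least 90 percent of the $v\in\mathcal S$. For these $v$ we have $m\le C_jL^{-p}$ on the ball of radius $2\rho$ about $v$.

These balls are disjoint. By (4.2), the integral of $|g|^2$ over at least 90 percent of them is $\lesssim\ell^pL^{-2}$.

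Now put

$$H=(z_2f_<)*V_1-(z_1f_<)*V_2 .$$

For at least 80 percent of the $v\in\mathcal S$ we conclude that

$$|H(v+x)|\le C_j\,\ell^{p/2}L^{-p-1}\qquad\text{for }|x|\le\rho.\tag{4.4}$$

*Step 3: a lower bound.* The contribution of $f_<$ to $V$ cancels exactly in $H$. With $W_i=(z_if_<)*\varphi*\pi$, it follows that

$$H(x)=d\sum_{v\in\mathcal S\cup(-\mathcal S)}\{v_1W_2(x-v)-v_2W_1(x-v)\}+O(d+L^{-p-2}).$$

As $j\to\infty$, $W_i$ converges to $W_i^\infty=(z_if)*\varphi*\pi$ in the norm $\sum_q\sup_q|\cdot|$. The Fourier transform of $W_2^\infty$ does not vanish identically near the origin. So $W_2^\infty(x_0)\ne0$ for some $x_0$.

Evaluate $H$ at $v+x_0$, where $v\in\mathcal S$. Because $\ell\to\infty$, the terms of the sum other than the $v$th total $o(dL)$. The set $\mathcal S$ is symmetric under $v_2\mapsto-v_2$, so for at least half of its points the $v$th term is at least $dL|W_2(x_0)|$ in absolute value. For these points and large $j$,

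$$|H(v+x_0)|\ge\tfrac12|W_2^\infty(x_0)|\,2^{-j}\ell^pL^{-p-1}.$$

Since $\ell^{p/2}\ge j2^jC_j$, this contradicts (4.4) for large $j$. □

## 5. Remarks and conclusions

The estimator of Theorem 3.1.1 has an optimality property beyond admissibility. If $X-\tilde g$ is any minimax estimator, then $G_{\tilde g}\ge0$, and (3.2.1) gives

$$\int G_{\tilde g}\,d\pi_0\le\int G_{\tilde g}\,d\pi\le\int G_{g_\pi}\,d\pi=\int G_{g_\pi}\,d\pi_0 .$$

Thus it has the least $\pi_0$-Bayes risk among all minimax estimators. By Proposition 3.3.1 and Lemma 2.1.1, $|\mu|/|\pi_0|\to0$ as $b\to\infty$. The normalized prior is therefore close in total variation to the explicit density proportional to $w$.

For several observations, Brandwein and Strawderman [5] asked whether Pitman's estimator is itself s.s.u., so that their one-observation results would apply to it. Corollary 3.1.2 does not depend on the answer, since it uses the whole sample and makes no assumption on shape. It also needs no condition on the trace of $D$.

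The same authors noted that for the spherical uniform distribution, with $p\ge6$, a minimax estimator can have zero risk at the origin. Such an estimator is Bayes for a point mass. Their observation suggests the following example, which shows that five dimensions are not necessary for every family.

Let $p\ge3$, and let $Z$ be uniform on the shell $S=\{1\le|z|\le1+t\}$ with $0<t\le1$. Let $g(x)=ax/(b^2+|x|^2)$. For suitable small $a$ and large $b$, Taylor's formula gives $|g|\le\frac14$ and $G_g(\theta)\ge c/(b^2+|\theta|^2)$, with $c>0$ independent of $t$. Now change the estimator $X-g(X)$ to zero on $\{X\in S\}$.

- For $|\theta|\le\frac12$ this does not increase the loss.
- For $\frac12\le|\theta|\le4$ it changes the risk by an amount tending uniformly to zero with $t$.
- For $|\theta|>4$ it has no effect.

For small $t$ the new estimator is minimax and has zero risk at the origin. Its prior is degenerate, and the Bayes estimator for that prior is not unique.

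Several questions are left open. We do not characterize the families having proper Bayes minimax estimators when $p=3$ or $4$. For one observation on an arbitrary density, the least sufficient moment condition is only located between two and four moments. The case $n=2$ with finite variance alone is not covered. The measure $\mu$ in Section 3 is not given in closed form. The priors in both sections use a large scale $b$, and no claim is made that the resulting reduction in risk is large.

## 6. Appendix

### 6.1. Convolution estimates

The setting is that of Section 2.2. Write $w_1$ and $\langle x\rangle_1$ for $w$ and $\langle x\rangle$ when $b=1$, and put $w_2=w_1/\langle x\rangle_1$.

**Lemma 6.1.1.** *There is a neighborhood of the origin with the following property. If $\kappa$ is a real Schwartz function of integral one and $\hat\kappa$ is supported in it, then $F*\Omega=\kappa$ for a smooth $\Omega$ of integral one. The functions $\Omega$ and $f*\Omega$ are $O(w_1)$, and their gradients are $O(w_2)$.*

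**Proof.** If $n$ vectors sum to $x$, one of them has norm at least $\|x\|/n$. Hence

$$|q_1*\cdots*q_n(x)|\le\sum_i\ \sup_{\|y\|\ge\|x\|/n}|q_i(y)|\prod_{l\ne i}\|q_l\|_{L^1}.\tag{6.1.1}$$

By (2.1.3), $\sup_{\|y\|\ge\|x\|/n}w_1(y)\le n^{p+1}w_1(x)$. A similar bound holds for $w_2$. Taking $n=2$, we see that convolution of two integrable functions, one of them bounded, preserves a common bound $O(w_1)$ or $O(w_2)$ at infinity.

Take a real Schwartz function $\chi$ with $\hat\chi=1$ near zero. Dilate it until $q=\chi-\chi*F$ has $\|q\|_{L^1}\le\frac12$; this is possible by continuity of translation. By (2.2.1), $|q|\lesssim w_1$ and $|\nabla q|\lesssim w_2$. So (6.1.1) gives

$$|q^{*n}|\lesssim n^{p+2}2^{-n}w_1 .$$

For the gradient we use the identity

$$\partial_i(x_jq^{*n})=n\,\partial_i(x_jq)*q^{*(n-1)} .$$

Since $|\partial_i(x_jq)|\lesssim w_1$, it gives $|x_j\partial_iq^{*n}|\lesssim n^{p+3}2^{-n}w_1$. Also $|\nabla q^{*n}|\lesssim2^{-n}$. Thus $P=\sum_{n\ge1}q^{*n}$ satisfies $|P|\lesssim w_1$ and $|\nabla P|\lesssim w_2$.

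Suppose $\hat\kappa$ is supported where $\hat\chi=1$, and put $\Omega=\kappa+\kappa*P$. Then $\hat\Omega=\hat\kappa/(1-\hat q)=\hat\kappa/\hat F$. The required bounds follow from $\nabla(\kappa*P)=\kappa*\nabla P$, from $\nabla(f*\Omega)=f*\nabla\Omega$, and from (2.2.1). □

**Lemma 6.1.2.** *Let $j\le2$. Let $q$ be a fixed smooth function of integral one with $|\nabla^iq|\lesssim w_1/\langle x\rangle_1^i$ for $i\le j$. Then*

$$\nabla^j(q*w)=\nabla^jw+o(w/\langle x\rangle^j).$$

**Proof.** Fix $x$ and put $s=\langle x\rangle$. Split $q$ by a smooth cutoff at scale $s$ into a part supported in $\|z\|\le s/2$ and a part supported in $\|z\|\ge s/4$.

For the first part, put the derivatives on $w$. By Lemma 2.1.1 the result differs from $\nabla^jw(x)$ by at most a constant times

$$w(x)s^{-j}\int|q(z)|\min(1,\|z\|/b)\,dz=o(w/s^j).$$

For the second part, put the derivatives on that part. The result is $O(s^{-p-j}u(s)\int w)=O(U(b)\,w/s^j)$. □

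### 6.2. Expansions for the comparison estimator

The setting is that of Section 3. Put $t=\min(1,\zeta/b)$, so that $E\zeta^4t=o(1)$. Write $E^y$ for expectation given $Y=y$.

**Lemma 6.2.1.** *For large $b$,*

$$G_{g_0}(\theta)\ge\tfrac12\langle\theta\rangle^{-2}.\tag{6.2.1}$$

*Moreover, with $s=\langle x\rangle$,*

$$|e|^2m_{\pi_0}(x,y)\lesssim w(x)s^{-2}E^y[\zeta^4t]+E^y[\zeta^2w(x-Z);\zeta>s/5].\tag{6.2.2}$$

**Proof.** For (6.2.1), put $s=\langle\theta\rangle$. In $2Z'g_0$, replace $\gamma(\theta+Z)$ by $\gamma(\theta)+\nabla\gamma(\theta)Z$. In $|g_0|^2$, replace it by $\gamma(\theta)$.

If $\|Z\|\le s/2$, the bounds $|\nabla^j\gamma|\lesssim s^{-1-j}$ show that the error is $O(\zeta^4t/s^2)$. If $\|Z\|>s/2$, then $t\ge\frac12$ and $|g_0|\lesssim\sigma$. The error is then $O(\zeta^2+\zeta^4/s^2)$, which is again $O(\zeta^4t/s^2)$. Since $E(Z\mid Y)=0$,

$$G_{g_0}=2\operatorname{tr}(A_b\nabla\gamma)-\gamma'A_b\gamma+o(s^{-2}),\qquad A_b=E[\Sigma_Y^2;\sigma\le b].$$

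As $A_b\to A$, (2.1.4) gives (6.2.1).

For (6.2.2), note that $e\,m_{\pi_0}=E^y[(Z-g_0)w(x-Z)]$ and $|Z-g_0|\lesssim\zeta$.

CASE 1. $\sigma>s/5$. Then $\zeta>s/5$ surely, and the Cauchy–Schwarz inequality gives the result.

CASE 2. $\sigma\le s/5$. By Chebyshev's inequality, $m_{\pi_0}\gtrsim w(x)$. Write

$$w(x-z)=w(x)\{1+\gamma(x)'z+r(z)\}.$$

Then $|r|\lesssim\|z\|^2/s^2$ for $\|z\|\le s/2$, and $|r|\lesssim\|z\|/s+w(x-z)/w(x)$ otherwise. Since $E^yZ=0$,

$$e\,m_{\pi_0}/w(x)=\Sigma_y\gamma(x)1\{\sigma>b\}+E^y[(Z-g_0)r(Z)].$$

Therefore

$$|e|\,m_{\pi_0}\lesssim w(x)s^{-1}E^y[\zeta^2t]+E^y[\zeta\,w(x-Z);\|Z\|>s/2].$$

Square, divide by $m_{\pi_0}$, and apply the Cauchy–Schwarz inequality to each term. □

### 6.3. The crowded set

We use the notation of the proof of Proposition 3.3.1.

**Lemma 6.3.1.** *Given $M\ge1$ and $\eta,\tau\in(0,1)$, there is an $\alpha>0$ such that, for large $b$, (3.3.5) implies*

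$$I_{\mathcal C}\le\tau(I+N)+o(1)B .$$

**Proof.** Let $L\ge2M$ and $0<\beta\le\frac1{10}$ be constants, and take $b\ge20L/\beta$. Let $\phi$ equal $\omega$ on the open $L$-neighborhood of $\mathcal C$, and zero elsewhere. Wherever $\phi(v)>0$ we have $\mu(\mathcal B(v,2L))\gtrsim\eta\,w(v)$. Fubini's theorem gives

$$\int\phi w\lesssim L^p\eta^{-1}I.\tag{6.3.1}$$

Let $\kappa$ be a smooth probability density supported in $\mathcal B(0,1)$, and put $\kappa_r=r^{-p}\kappa(\cdot/r)$. Define the vector field

$$\Phi(x)=\Sigma^{-1}\int\phi(v)\int_L^{\beta\langle v\rangle}\frac{x-v}r\,\kappa_r(x-v)\,dr\,dv .$$

The $j$th derivatives of $z\kappa_r(z)/r$ have $L^1$ norm $O(r^{-j})$, and $\langle v\rangle\asymp\langle x\rangle$ in the integral. Hence

$$|\Phi|\lesssim\beta\langle x\rangle\omega,\qquad|\nabla\Phi|\lesssim\psi,\qquad|\nabla^2\Phi|\lesssim\omega/L,\tag{6.3.2}$$

and

$$\int\frac{|\Phi|^2}\psi\,w\lesssim\beta\int\frac{|\Phi|}{\langle x\rangle}\,w\lesssim\beta^2\int\phi w .\tag{6.3.3}$$

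Since $\operatorname{div}(z\kappa_r)=-r\,\partial_r\kappa_r$,

$$\operatorname{div}(\Sigma\Phi)(\theta)=\int\phi(v)\{\kappa_L-\kappa_{\beta\langle v\rangle}\}(\theta-v)\,dv .$$

For $\theta\in\mathcal C$ we have $(\phi*\kappa_L)(\theta)\gtrsim\omega(\theta)$. Where $\phi(v)>0$ we have $\langle v\rangle\le3R$, so (3.3.6) gives

$$\int\kappa_{\beta\langle v\rangle}(\theta-v)\,\mu(d\theta)\lesssim\alpha\beta^{-p}w(v).$$

Together with (6.3.1), these show that for some constants $c,C>0$,

$$\int\operatorname{div}(\Sigma\Phi)\,d\mu\ge cI_{\mathcal C}-C\alpha\beta^{-p}L^p\eta^{-1}I.\tag{6.3.4}$$

Expand $\Phi(\theta+Z)$ about $\theta$ to first order, and use (6.3.2). The resulting error in $Z'\Phi(X)$ is $O(\zeta^3\omega(\theta)/L)$ off $\mathcal J$. On $\mathcal J$ it is $O(\zeta^2\min(\zeta,R)^3)$. Thus

$$E_\mu[Z'\Phi(X)]=\int\operatorname{div}(\Sigma\Phi)\,d\mu+O(I/L+\Lambda).\tag{6.3.5}$$

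On the other hand, conditioning on $(X,Y)$ under $\pi$ and under $\pi_0$ gives

$$E_\mu[Z'\Phi]=E_\mu[g_0'\Phi]+E_\pi[h'\Phi]-E_{\pi_0}[e'\Phi].$$

By (6.3.2), the first term is $O(\beta I+\Lambda)$. The other two total at most $(\sqrt N+\sqrt\Gamma)\sqrt\Delta$, where $\Delta=E_\pi[|\Phi(X)|^2/\psi(X)]$.

The part of $\Delta$ on $\mathcal J$ is $O(\Lambda)$. Off $\mathcal J$, the part due to $\mu$ is $O(\beta^2I)$ by (6.3.2). Also $w(\theta)\asymp w(X)$ off $\mathcal J$, so the part due to $\pi_0$ is bounded by (6.3.3) and (6.3.1). Hence

$$\Delta\lesssim\beta^2L^p\eta^{-1}I+\Lambda .$$

Combining these estimates with (6.3.4) and (6.3.5),

$$I_{\mathcal C}\lesssim\big(L^{-1}+\beta+\alpha\beta^{-p}L^p\eta^{-1}\big)I+\Lambda+(\sqrt N+\sqrt\Gamma)\big(\beta^2L^p\eta^{-1}I+\Lambda\big)^{1/2}.$$

Choose $L$ large, then $\beta$ small, then $\alpha$ small. The conclusion follows from (3.3.2) and (3.3.7). □
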